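\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm, enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\Andreief}{Andr\'{e}ief}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On the number variance of matrix models with two external sources and of non-intersecting Brownian bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that for $n$ non-intersecting Brownian bridges with arbitrary starting and ending points, the number of paths below any point of space-time is distributed as a sum of independent Bernoulli variables and has variance at most $C\log(2n)$, where $C$ is an absolute constant.
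At each fixed time the whole counting function is therefore within $O(\log n)$ of its mean with high probability. Both orders are optimal.
These results follow from a theorem on determinantal ensembles with an external source of any rank, an arbitrary weight, and an arbitrary second determinant in place of the Vandermonde determinant.
In that generality, and also for bridges between a floor and a ceiling, the bound is logarithmic in the ratio of the range of the particles to the spatial resolution.
The proof combines oscillation theory with an inequality between rank two and rank one perturbations of the Harish-Chandra-Itzykson-Zuber integral.
\end{abstract}

\section{Introduction} \label{sec:intro}

This paper concerns the fluctuations of the counting function in models with an external source of unrestricted rank.
For the Hermitian matrix model with a source of rank $m$ and a general weight, Baik and Wang \cite{BW} derived from a Fay-like identity that the generating function of the number of eigenvalues in a set is a ratio of $m\times m$ determinants of rank one quantities.
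Their formula yields the asymptotics of the top eigenvalues when $m$ is fixed \cite{BW2}, but it is hard to use when $m$ is comparable to the dimension.
Here we study the zeros of the same generating function for half-lines.
We show that they are real and cannot cluster, whatever the source and the weight are.
The argument needs no Vandermonde factor in the density. It therefore applies when there is a source on each side, and in particular to non-intersecting Brownian bridges with arbitrary boundary data.

\bigskip

The model is as follows. Let $a_1,\dots,a_n$ be real numbers, let $\mu$ be a locally finite Borel measure on $\R$, and let $g_1,\dots,g_n$ be real and locally $\mu$-integrable. On the set $\lambda_1<\dots<\lambda_n$ consider
\begin{equation}\label{eq:model}
	\frac1{Z_n}\det\big[e^{a_j\lambda_k}\big]_{j,k=1}^n\,\det\big[g_j(\lambda_k)\big]_{j,k=1}^n\,\prod_{k=1}^n d\mu(\lambda_k).
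\end{equation}
If a value $a$ occurs $r$ times among the $a_j$, the corresponding rows are $e^{a\lambda},\lambda e^{a\lambda},\dots,\lambda^{r-1}e^{a\lambda}$.
Our only assumption is that \eqref{eq:model} is a probability measure. Here are some examples.
\begin{itemize}
\item If $g_j(\lambda)=e^{b_j\lambda}$ and $d\mu=W(\lambda)d\lambda$, we obtain the eigenvalues of the Hermitian matrix $M$ in the model with two sources
\[
	\det (W(M))\,e^{\Tr(AM)+\Tr(UBU^*M)}\,dM\,dU .
\]
Here $dU$ is the Haar measure of the unitary group, and $A,B$ have eigenvalues $a_j,b_j$. The case $B=0$ is the model of \cite{BW}.
\item If moreover $W$ is Gaussian, we obtain the positions at a fixed time of non-intersecting Brownian bridges \cite{KM}.
\item If $\mu$ is the counting measure on the nonnegative integers, we obtain the Schur measures $s_\kappa(e^{a_1},\dots,e^{a_n})s_\kappa(\varrho)$, with $\varrho$ any Schur positive specialization for which the total mass is finite.
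\end{itemize}

Set $N(x):=\#\{j:\lambda_j\le x\}$. The expectation considered in \cite{BW} is, for the set $(-\infty,x]$,
\begin{equation}\label{eq:gen}
	\fE(x;s):=\E\bigg[\prod_{j=1}^n\big(1-s\chi_{(-\infty,x]}(\lambda_j)\big)\bigg]=\E\big[(1-s)^{N(x)}\big].
\end{equation}
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\begin{thm}\label{thm:main}
The following hold for every probability measure of the form \eqref{eq:model}.
\begin{enumerate}[label=(\alph*)]
\item For each $x\in\R$ there are $p_1,\dots,p_n\in[0,1]$ with $\fE(x;s)=\prod_{j}(1-p_js)$. That is, $N(x)$ is distributed as a sum of $n$ independent Bernoulli variables.
\item Let $x\in\R$ and $0<\delta\le L$, and let $\cG$ be the event that $\delta\le|\lambda_j-x|\le L$ for all $j$. If $\Prob(\cG)>0$, then
\begin{equation}\label{eq:condvar}
	\Var\big(N(x)\mid \cG\big)\le 19\log_2(4L/\delta).
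\end{equation}
If $\Prob(\cG)\ge 1/2$, then $\Var N(x)\le C\log(4L/\delta)$.
\item Suppose that with probability at least $3/4$ all particles lie in $[-L,L]$. Let $0<\eta\le L$ and $u\ge0$, and put $y=C(\log(2nL/\eta)+u)$. With probability at least $1-e^{-u}$,
\[
	\E N(x-\eta)-y\le N(x)\le \E N(x+\eta)+y\qquad\text{for all }x\in\R .
\]
\end{enumerate}
\end{thm}

For Brownian bridges the parameters $L$, $\delta$ and $\eta$ can be eliminated.

\begin{thm}\label{thm:bridges}
Consider $n$ non-intersecting Brownian bridges on $[0,T]$ from arbitrary points $a_1\le\dots\le a_n$ to arbitrary points $b_1\le\dots\le b_n$, with the usual limit taken when points coincide. Fix $t\in(0,T)$ and let $N$ be the counting function at time $t$. Then for every $x\in\R$, $N(x)$ is distributed as a sum of $n$ independent Bernoulli variables and
\begin{equation}\label{eq:bridgevar}
	\Var N(x)\le C\log(2n).
\end{equation}
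Moreover, for all $u\ge0$,
\begin{equation}\label{eq:bridgerig}
	\Prob\Big(\sup_{x\in\R}|N(x)-\E N(x)|>C(\log(2n)+u)\Big)\le e^{-u}.
\end{equation}
\end{thm}

We can also confine the paths. This gives the conditional laws that define Brownian Gibbsian line ensembles.

\begin{thm}\label{thm:walls}
Let $a_1<\dots<a_n$ and $b_1<\dots<b_n$, and let $F_-,F_+:[0,T]\to[-\infty,\infty]$ be continuous. Condition independent Brownian bridges $B_j$ from $a_j$ to $b_j$ on the event, assumed to have positive probability, that they do not meet and that $F_-\le B_j\le F_+$ for all $j$. Then (a), (b) and (c) of Theorem~\ref{thm:main} hold for the positions at any time $t\in(0,T)$.
\end{thm}

When all endpoints coincide, the bridges at a fixed time form a Gaussian unitary ensemble. There the variance in the bulk and the maximal deviation are both of order $\log n$ \cite{Gus,CFLW}, so the orders in \eqref{eq:bridgevar} and \eqref{eq:bridgerig} cannot be improved.
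Theorem~\ref{thm:bridges} does not require the boundary data to converge, and it makes no distinction between the bulk, edges, cusps and tacnodes.
By (a), $N(x)$ satisfies the central limit theorem whenever its variance diverges.
By (b), if with probability at least $1/2$ the particles stay in a fixed interval and avoid a fixed gap, then the number of them on each side of the gap has bounded variance. This applies to the outliers produced by the jump transitions of \cite{BW2}, now for a source of any rank.

For bridges with general endpoints, the law of large numbers is due to Guionnet \cite{Gui}.
Daems and Kuijlaars \cite{DK} gave a Riemann-Hilbert problem whose size grows with the number of distinct endpoints.
The closest earlier estimates known to us are those of Huang \cite{Hua} and of Aggarwal and Huang \cite{AH}. They prove concentration up to errors which are powers of $n$, at best $n^{\varepsilon}$ particles, under regularity assumptions on the boundary data or on the limit shape.
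They also locate the particles relative to the limit shape. We do not do this: our estimates are centered at the mean.
Rigidity of order $\log n$ was obtained for one-cut regular ensembles without source in \cite{CFLW,BMP}.
For biorthogonal ensembles, Hardy \cite{Har} bounded the variance of polynomial statistics in terms of recurrence coefficients.
The determinantal formulas for ratios of characteristic polynomials \cite{ASW} need a Vandermonde factor, which \eqref{eq:model} does not have in general.
Statement (a) is classical for Hermitian correlation kernels \cite{HKPV}, but the kernel of \eqref{eq:model} is usually not Hermitian. Related theorems on real zeros are known for dimers \cite{KOS} and for beta ensembles \cite{Beta}.

The proof has three steps. In Section~\ref{sec:sub} we show that the effect of a positive diagonal rank two perturbation on the Harish-Chandra-Itzykson-Zuber integral is at most the product of the two rank one effects. This inequality takes the place of the Fay-like identity.
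In Section~\ref{sec:osc} we show that a cluster of zeros of $\fE(x;s)$ produces a pencil of exponential sums which nearly always have the largest possible number of real zeros.
In Section~\ref{sec:missing} we use the inequality to prove that such a pencil does not exist.

\section{Proof}

The \emph{sign sequence} of a real function or signed measure $f$ is the alternating list of the signs it takes, read from left to right. We write $S(f)$ for its number of sign changes, and $Z(f)$ for the number of distinct real zeros of a function $f$. Set $\Delta(x):=\prod_{j<k}(x_k-x_j)$.

By a \emph{Chebyshev space} we mean an $n$-dimensional space $U$ of real-analytic functions on $\R$ in which every nonzero element has at most $n-1$ real zeros, counted with multiplicity. For a basis $f_1,\dots,f_n$ put
\[
	D(x_1,\dots,x_n):=\det[f_j(x_k)]_{j,k=1}^n,\qquad I:=D/\Delta .
\]
The function $I$ is a determinant of divided differences. It is symmetric and real-analytic on $\R^n$, and it has no zeros. We choose the basis so that $I>0$.
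If $\xi=(\xi_1,\dots,\xi_{n-1})$ has distinct entries, the elements of $U$ vanishing on $\xi$ are the multiples of
\begin{equation}\label{eq:qxi}
	q_\xi(x):=I(x,\xi)\prod_{j=1}^{n-1}(x-\xi_j).
\end{equation}
By Rolle's theorem, the exponential functions in \eqref{eq:model} span a Chebyshev space $U_a$. For this space, $I(x)$ is a constant multiple of the Harish-Chandra-Itzykson-Zuber integral with spectra $a$ and $x$.

We record what happens when one zero is moved. Let $n\ge2$, and let the entries of $\xi'=(\xi_1,\dots,\xi_{n-2})$ and $z<w$ be distinct. Put
\begin{equation}\label{eq:phi}
	\varphi(x):=\frac{q_{(w,\xi')}(x)}{q_{(z,\xi')}(x)}=\frac{x-w}{x-z}\,J(x),\qquad J(x):=\frac{I(x,w,\xi')}{I(x,z,\xi')}>0 .
\end{equation}
If $\varphi$ took a value $\rho$ twice, then $q_{(w,\xi')}-\rho q_{(z,\xi')}$ would have $n$ zeros. Hence $\varphi$ is injective. It tends to $+\infty$ as $x\uparrow z$ and to $-\infty$ as $x\downarrow z$, so it increases on each side of $z$. Thus
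\begin{equation}\label{eq:phimono}
\begin{gathered}
	\varphi\text{ is positive and increasing on $(-\infty,z)$ and on $(w,\infty)$},\\
	J(+\infty)=\varphi(+\infty)\le\varphi(-\infty)=J(-\infty).
\end{gathered}
\end{equation}
Letting $w\downarrow z$ in the first statement, we find that at points with distinct coordinates
\begin{equation}\label{eq:super}
	\partial_j\partial_k\log|D|\ge0,\qquad j\ne k .
\end{equation}

We call a Chebyshev space \emph{subpolynomial} if
\begin{equation}\label{eq:sub}
	\partial_j\partial_k\log I\le0\quad\text{on }\R^n,\qquad j\neq k .
\end{equation}
For the polynomials of degree less than $n$ this holds with equality. The property is preserved when $U$ is translated or multiplied by a positive analytic function.
It is also preserved when variables are frozen. Indeed, for distinct $z_1,\dots,z_r$, the functions $q(x)/\prod_k(x-z_k)$, with $q\in U$ vanishing at all $z_k$, form a Chebyshev space whose function $I$ is a multiple of $I(\cdot,z_1,\dots,z_r)$.

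We will prove Theorem~\ref{thm:main} with the first determinant in \eqref{eq:model} replaced by the determinant $D$ of any subpolynomial space.

\subsection{An inequality between rank two and rank one}\label{sec:sub}

Let $\gamma_t$ be the centered Gaussian density of variance $t$. We use its variation diminishing property \cite[Chapter 5]{Kar}: if $\nu$ is a nonzero finite signed measure with $S(\nu)<\infty$, then $\gamma_t*\nu$ has at most $S(\nu)$ real zeros counted with multiplicity, and its sign sequence is a subsequence of that of $\nu$.

\begin{prop}\label{prop:sub}
Let $a_1<\dots<a_n$ and $t_1,\dots,t_r>0$, and let $\chi_1,\dots,\chi_{r-1}$ be indicator functions of closed intervals of positive, possibly infinite, length. Then the functions
\begin{equation}\label{eq:heat}
	\gamma_{t_r}*\Big(\chi_{r-1}\cdot\gamma_{t_{r-1}}*\Big(\cdots\chi_1\cdot\Big(\gamma_{t_1}*\sum_{j=1}^n c_j\delta_{a_j}\Big)\Big)\Big),\qquad c\in\R^n,
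\end{equation}
form a subpolynomial space $U$. Moreover, $U_a$ is subpolynomial for every $a\in\R^n$.
\end{prop}

\begin{proof}
The variation diminishing property shows that $U$ is a Chebyshev space. We first prove that
\begin{equation}\label{eq:count}
	S(q)+S(xq+\tilde q)\le 2n-1\qquad\text{for all }q,\tilde q\in U,\ q\ne0 .
\end{equation}

Follow $q$ and $\tilde q$ through the stages of \eqref{eq:heat}, keeping their names. Since $S$ is lower semicontinuous under pointwise limits, we may assume that $q$ is generic: all its coefficients $c_j$ are nonzero, and it does not vanish at a finite endpoint of an interval to which it is about to be restricted.
At each stage let $\tau$ be the sum of the $t_k$ not yet used, and define the distribution
\[
	h:=xq-\tau q'+\tilde q .
\]
At the last stage $h=xq+\tilde q$. Because $x(\gamma_t*q)=\gamma_t*(xq-tq')$, a convolution step replaces $h$ by $\gamma_t*h$. A restriction to $[\alpha,\beta]$ replaces $h$ by
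\begin{equation}\label{eq:wall}
	-\tau q(\alpha)\delta_\alpha+\chi_{[\alpha,\beta]}h+\tau q(\beta)\delta_\beta ,
\end{equation}
with no atom at an infinite endpoint.

Let $\epsilon_-$ and $\epsilon_+$ be the first and last signs of $q$. Let $S^*$ be the number of sign changes in the list consisting of $-\epsilon_-$, the sign sequence of $h$, and $\epsilon_+$.
Initially $h=\sum_j(-\tau c_j\delta'_{a_j}+e_j\delta_{a_j})$ for some real $e_j$. We assign to it the signs of
\[
	-c_1,\ c_1,\ -c_2,\ c_2,\ \dots,\ -c_n,\ c_n .
\]
Approximating $-\delta_a'$ by $(\delta_{a+\varepsilon}-\delta_{a-\varepsilon})/(2\varepsilon)$ shows that the sign sequence of $\gamma_{t_1}*h$ is a subsequence of this list. The list has $n+(n-1-S(q))$ sign changes. Hence initially $S(q)+S^*=2n-1$.

In each step the sign sequence of $q$ is replaced by a subsequence. If $k\in\{0,1,2\}$ of the signs $\epsilon_\pm$ are reversed, then $S(q)$ drops by at least $k$.
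In the same step the sign sequence of $h$ is also replaced by a subsequence, except for the atoms in \eqref{eq:wall}. These atoms carry the new signs $-\epsilon_-$ and $\epsilon_+$, so they do not affect $S^*$. Thus $S^*$ grows by at most $k$.
The sum $S(q)+S^*$ never increases, and \eqref{eq:count} follows.

Now let $n\ge2$ and take the setting of \eqref{eq:phi}. Write $q_1=q_{(z,\xi')}$ and $q_2=q_{(w,\xi')}$, and let $q=q_2-\rho q_1$. The function
\[
	(x-z)q_2-\rho(x-w)q_1=\big(J(x)-\rho\big)\,I(x,z,\xi')\,(x-z)(x-w)\prod_{j=1}^{n-2}(x-\xi_j)
\]
has the form $xq+\tilde q$ with $\tilde q\in U$. For all but finitely many $\rho$, it has $n+S(J-\rho)$ sign changes, and $S(q)\ge n-2$. By \eqref{eq:count}, $S(J-\rho)\le1$ for these $\rho$. Hence $J$ is monotone, and by \eqref{eq:phimono} it is nonincreasing. Letting $w\downarrow z$ and using continuity, we obtain \eqref{eq:sub}.

For $r=1$ and $t_1=1$ we have $U=e^{-x^2/2}U_a$. So $U_a$ is subpolynomial when the $a_j$ are distinct. The Harish-Chandra-Itzykson-Zuber integral is positive and jointly analytic in its two spectra, so \eqref{eq:sub} extends to all $a$.
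\end{proof}

\begin{rmk}
For $U_a$, the left-hand side of \eqref{eq:sub} is the covariance of the diagonal entries $H_{jj}$ and $H_{kk}$, where $H$ is a Hermitian matrix with spectrum $a$ whose law is the invariant measure tilted by $\exp(\sum_l x_lH_{ll})$. The proposition says that these entries are never positively correlated.
\end{rmk}

\subsection{Oscillation of the eigenfunctions}\label{sec:osc}

This subsection is in the spirit of the oscillation theory of Gantmacher and Krein \cite{GK}. What we need beyond the usual qualitative statements is the inequality \eqref{eq:upper}.

Let $U$ be any Chebyshev space. Let $0<\delta<L$, $\Omega_-:=[-L,-\delta]$ and $\Omega_+:=[\delta,L]$. Let $g_1,\dots,g_n$ be continuous functions such that
\begin{equation}\label{eq:strict}
	\det[g_j(x_k)]_{j,k=1}^n>0\qquad\text{whenever }x_1<\dots<x_n .
\end{equation}
By \Andreief's identity, the matrices $G_\pm:=[\int_{\Omega_\pm}f_jg_k\,dx]_{j,k=1}^n$ have positive determinants. So there is an invertible linear map $\cT:U\to U$ with
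\begin{equation}\label{eq:T}
	\int_{\Omega_-}q\,g_k\,dx=\int_{\Omega_+}(\cT q)\,g_k\,dx,\qquad k=1,\dots,n .
\end{equation}

\begin{prop}\label{prop:osc}
The eigenvalues of $\cT$ are positive and simple. Denote them by $\sigma_1<\dots<\sigma_n$, and let $q_1,\dots,q_n$ be the eigenfunctions. Then $q_j$ has $n-j$ simple zeros in $\Omega_-$ and $j-1$ simple zeros in $\Omega_+$. For each $k$, the $k$-th zero of $q_j$ is strictly increasing in $j$. Finally, for $1\le j<j+m\le n$,
\begin{equation}\label{eq:upper}
	\int_\R\big(n-1-Z(q_{j+m}-\rho q_j)\big)\frac{d\rho}{|\rho|}\le 2m\log\frac{\sigma_{j+m}}{\sigma_j}.
\end{equation}
\end{prop}

\begin{proof}
For nonzero $q\in U$, let $S_\pm(q)$ be the number of sign changes of $q$ on $\Omega_\pm$, and put
\[
	c(q):=n-1-S_-(q)-S_+(q)\ \ge\ n-1-Z(q)\ \ge\ 0 .
\]
If $q$ vanishes somewhere in $(-\delta,\delta)$, then $c(q)\ge1$. If $c(q)=0$, then $S_-$ is constant near $q$, since $S_\pm$ are lower semicontinuous.

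Let $h$ be equal to $q$ on $\Omega_-$ and to $-\cT q$ on $\Omega_+$. It has finitely many zeros and is orthogonal to all $g_k$. We claim that $S(h)\ge n$.
Otherwise we could cut $\Omega_-\cup\Omega_+$ into $n$ consecutive sets $A_1,\dots,A_n$ of positive measure, on each of which $h$ keeps its sign. Then $\det[\int_{A_j}hg_k\,dx]\ne0$ by \eqref{eq:strict}, although the rows of this matrix add up to zero.
At most one sign change of $h$ occurs between $\Omega_-$ and $\Omega_+$. So $S_-(q)+S_+(\cT q)\ge n-1$, that is,
\begin{equation}\label{eq:lyap}
	c(\cT q)\le S_-(q)-S_-(\cT q).
\end{equation}

Suppose that $\cT q=\sigma q$, where $\sigma=|\sigma|e^{i\theta}$ is not real and $q$ is in the complexification of $U$. The functions $u_\alpha:=\operatorname{Re}(e^{i\alpha}q)$ are all nonzero and satisfy $\cT u_\alpha=|\sigma|u_{\alpha+\theta}$. Integrating \eqref{eq:lyap} over $\alpha\in[0,2\pi]$ gives $c(u_\alpha)=0$ for almost every $\alpha$.
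But $\arg q$ is not constant on any interval, so $u_\alpha$ has a zero in $(-\delta,\delta)$ for a set of $\alpha$ of positive measure. This contradiction shows that all eigenvalues are real.

If $q$ is a real eigenfunction, then $c(q)=0$ by \eqref{eq:lyap}. So $q$ has $n-1$ simple zeros, all in $\Omega_-\cup\Omega_+$. Its eigenvalue is positive, since otherwise $h$ would have the same sign as $q$, and hence only $n-1$ sign changes.

Suppose that the line spanned by $\cT^ku$ tends to the line of an eigenfunction $q$ as $k\to-\infty$, and to the line of an eigenfunction $\tilde q$ as $k\to+\infty$. Summing \eqref{eq:lyap} along the orbit gives
\begin{equation}\label{eq:orbit}
	\sum_{k\in\mathbb Z}c(\cT^ku)\le S_-(q)-S_-(\tilde q).
\end{equation}
Every two-dimensional subspace of $U$ contains some $u\neq0$ with $u(0)=0$, and for this $u$ the left-hand side is at least $1$.
A multiple eigenvalue would give a two-dimensional invariant subspace in which the two limiting lines of every orbit coincide. Hence the eigenvalues are simple.
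Applying the same remark to the span of $q_j$ and $q_{j+1}$, we get $S_-(q_j)>S_-(q_{j+1})$. Therefore $S_-(q_j)=n-j$.

By \eqref{eq:orbit}, every nonzero $u$ in the span of $q_j$ and $q_{j+1}$ has $c(u)\le1$. It has at least $n-2$ sign changes, so it cannot have a multiple real zero. Thus the Wronskian of $q_j$ and $q_{j+1}$ does not vanish, and their zeros interlace strictly. Since $q_j$ has more negative zeros than $q_{j+1}$, the $k$-th zero of $q_j$ is smaller than that of $q_{j+1}$.

Finally, put $\kappa=\sigma_{j+m}/\sigma_j$. For $\rho\ne0$, \eqref{eq:orbit} reads
\[
	\sum_{k\in\mathbb Z}c(q_{j+m}-\rho\kappa^{-k}q_j)\le m .
\]
Integrating this against $d\rho/|\rho|$ over $1\le|\rho|<\kappa$ proves \eqref{eq:upper}.
\end{proof}

\subsection{Missing zeros}\label{sec:missing}

We now bound the left-hand side of \eqref{eq:upper} from below. This is where \eqref{eq:sub} enters. The functional that appears is of the type studied by Bourgain and Nguyen \cite{BN}.

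\begin{prop}\label{prop:missing}
Let $U$ be subpolynomial and $n\ge2$. Let $\xi_1<\dots<\xi_{n-1}$ and $\tilde\xi_1<\dots<\tilde\xi_{n-1}$ satisfy $\xi_j<\tilde\xi_j$ for all $j$, and set $\psi:=\sum_j\chi_{[\xi_j,\tilde\xi_j)}$. Then
\begin{equation}\label{eq:lower}
	\int_\R\big(n-1-Z(q_{\tilde\xi}-\rho q_\xi)\big)\frac{d\rho}{|\rho|}\ \ge\ \iint_{\R^2}\frac{\big(|\psi(x)-\psi(y)|-1\big)_+^2}{(x-y)^2}\,dx\,dy .
\end{equation}
\end{prop}

\begin{proof}
After cancelling common zeros, $f:=q_{\tilde\xi}/q_\xi$ has $n'$ simple real poles and $n'$ simple real zeros, for some $1\le n'\le n-1$. The function $\psi$ jumps by $+1$ at the poles and by $-1$ at the zeros, and it has no other jumps. By \eqref{eq:qxi},
\begin{equation}\label{eq:V}
	V:=\log|f|=V_0+V_1,\quad V_0(x):=-\int\log|x-y|\,d\psi(y),\quad V_1(x):=\log\frac{I(x,\tilde\xi)}{I(x,\xi)} .
\end{equation}
By \eqref{eq:sub}, $V_1$ is nonincreasing.

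Move the zeros from $\xi$ to $\tilde\xi$ one at a time, beginning with the largest. This writes $f$ as a product of functions \eqref{eq:phi} with $(z,w)=(\xi_j,\tilde\xi_j)$. By \eqref{eq:phimono},
\begin{equation}\label{eq:Vinc}
	V\text{ is increasing on every open interval on which }\psi=0 .
\end{equation}
In particular $V$ increases near $-\infty$ and near $+\infty$. Since $V_0(\pm\infty)=0$, we have $V(+\infty)\le V(-\infty)$, and so both limits are finite.

By \eqref{eq:Vinc} and analyticity, $V$ has finitely many local extrema $x_k$ away from the zeros and poles of $f$. Put $\epsilon_k=1$ at a minimum and $\epsilon_k=-1$ at a maximum.
Let $\mathcal N(v)$ be the number of real solutions of $V(x)=v$. For large $\Lambda$, summing over the intervals of monotonicity of $V$ gives
\[
	\int_{-\Lambda}^{\Lambda}\mathcal N(v)\,dv=4n'\Lambda-2\sum_k\epsilon_kV(x_k)+V(+\infty)-V(-\infty).
\]
On the other hand, $q_\xi$ and $q_{\tilde\xi}$ have $n-1-n'$ common zeros, so
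\[
	Z(q_{\tilde\xi}-e^vq_\xi)+Z(q_{\tilde\xi}+e^vq_\xi)\le 2(n-1-n')+\mathcal N(v).
\]
The integrand on the left of \eqref{eq:lower} is nonnegative. Hence that side is at least
\begin{equation}\label{eq:extrema}
	\int_{-\Lambda}^\Lambda\big(2n'-\mathcal N(v)\big)\,dv\ \ge\ 2\sum_k\epsilon_kV(x_k).
\end{equation}

Define, outside a finite set, the step function
\[
	\Theta:=\psi-\chi_{\{V'<0\}} .
\]
At a pole of $f$, $V'$ passes from positive to negative values, and at a zero it passes from negative to positive values. So the jumps of the two terms cancel at these points. The only jumps of $\Theta$ are at the points $x_k$, and they equal $\epsilon_k$.
By \eqref{eq:Vinc}, $\Theta$ is nonnegative and has compact support. Consequently
\begin{equation}\label{eq:V1}
	\sum_k\epsilon_kV_1(x_k)=-\int\Theta\,V_1'\,dx\ge0 .
\end{equation}
For $V_0$ we have
\begin{equation}\label{eq:V0}
\begin{split}
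	\sum_k\epsilon_kV_0(x_k)&=-\iint\log|x-y|\,d\Theta(x)\,d\psi(y)\\
	&=\frac12\iint\frac{(\Theta(x)-\Theta(y))(\psi(x)-\psi(y))}{(x-y)^2}\,dx\,dy .
\end{split}
\end{equation}
The second equality holds for any two compactly supported step functions with no common jump. By bilinearity it suffices to check it for the indicators of two intervals with four distinct endpoints, where it is a direct integration.

The function $\psi$ is integer valued, and $\psi-\Theta$ takes only the values $0$ and $1$. So the numerator in \eqref{eq:V0} is at least $(|\psi(x)-\psi(y)|-1)_+^2$. Now \eqref{eq:extrema}, \eqref{eq:V1} and \eqref{eq:V0} give \eqref{eq:lower}.
\end{proof}

\subsection{Proof of the theorems}

We use two facts about a sum $N$ of independent Bernoulli variables with variance $v>0$. The first is Bernstein's inequality
\begin{equation}\label{eq:bern}
	\Prob(|N-\E N|\ge y)\le2\exp\Big(-\frac{y^2}{2v+y}\Big).
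\end{equation}
The second is that for any event $\cG$,
\begin{equation}\label{eq:uncond}
	\Prob(\cG)\ge\tfrac12\quad\Longrightarrow\quad v\le C\big(1+\Var(N\mid\cG)\big).
\end{equation}
To see this, note that $|\E e^{i\theta N}|\le\exp(-2v\sin^2(\theta/2))$. Fourier inversion gives $\Prob(N=k)\le v^{-1/2}$ for all $k$. By Chebyshev's inequality on $\cG$, some interval of length $4\Var(N\mid\cG)^{1/2}$ contains $N$ with probability at least $3/8$. These two bounds imply \eqref{eq:uncond}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As announced, we let the first determinant be that of an arbitrary subpolynomial space. By Proposition~\ref{prop:sub} this includes \eqref{eq:model}.

We begin with \eqref{eq:condvar}. We may take $x=0$. Conditioning on $\cG$ amounts to restricting $\mu$ to $\{\delta\le|\lambda|\le L\}$. After changing the sign of $g_1$ if necessary, $\det[g_j(\lambda_k)]$ is nonnegative almost everywhere on $\lambda_1<\dots<\lambda_n$, and positive on a set of positive measure.
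Put $K=\lfloor\log_2(L/\delta)\rfloor+2$, and choose $0<\delta'<\delta$ and $L'>L$ with $2^{K-1}\delta'\ge L'$.

The functions $g_j^\varepsilon:=\gamma_\varepsilon*(g_j\mu)$ satisfy \eqref{eq:strict}, by \Andreief's identity and the strict total positivity of the Gaussian kernel. Apply Section~\ref{sec:osc} to these functions, with $\delta',L'$ in place of $\delta,L$. In the ensemble with density proportional to $D(\lambda)\det[g_j^\varepsilon(\lambda_k)]$ on $\Omega_-\cup\Omega_+$,
\begin{equation}\label{eq:product}
	\E\big[z^{N(0)}\big]=\frac{\det(zG_-+G_+)}{\det(G_-+G_+)}=\prod_{j=1}^n\frac{1+z\sigma_j}{1+\sigma_j}.
\end{equation}
So $N(0)$ is a sum of independent Bernoulli variables, with variance $\sum_j\sigma_j/(1+\sigma_j)^2$.

Let $m=2K$ and $j+m\le n$. By Proposition~\ref{prop:osc}, Proposition~\ref{prop:missing} applies to the zeros $\xi$ of $q_j$ and $\tilde\xi$ of $q_{j+m}$. The normalization of the eigenfunctions is irrelevant, as $d\rho/|\rho|$ is scale invariant.
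We have $\psi=m$ on $(-\delta',\delta')$ and $\psi=0$ on $(L',\infty)$. Let $\psi_k$ be the mean of $\psi$ on $A_k=(2^{k-1}\delta',2^k\delta')$, so that $\psi_0=m$ and $\psi_K=0$.
On $A_k\times A_{k+1}$ we have $(x-y)^2\le\frac92|A_k||A_{k+1}|$. Keeping only these rectangles and their mirror images in \eqref{eq:lower}, and using Jensen's inequality twice, we get
\[
	2m\log\frac{\sigma_{j+m}}{\sigma_j}\ \ge\ \frac49\sum_{k=0}^{K-1}\big(|\psi_k-\psi_{k+1}|-1\big)_+^2\ \ge\ \frac49\,\frac{(m-K)^2}{K}.
\]
In other words,
\begin{equation}\label{eq:spacing}
	\log\sigma_{j+2K}-\log\sigma_j\ge\tfrac19 .
\end{equation}
The function $e^y/(1+e^y)^2$ is unimodal, with integral $1$ and maximum $1/4$. Its sum over any $\frac19$-separated set is therefore at most $9+\frac14$. Splitting the indices into residue classes modulo $2K$, we conclude that the variance is at most $19K\le19\log_2(4L/\delta)$.

As $\varepsilon\to0$, the matrices $G_\pm$ converge to $[\int_{\pm\lambda>0}f_jg_k\,d\mu]$. So the law \eqref{eq:product} converges to the conditional law of $N(0)$ given $\cG$. This proves \eqref{eq:condvar}.

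The laws of sums of $n$ independent Bernoulli variables form a compact set, so the conditional law belongs to this set too. Apply this at the point $x+\delta$, and let $\delta\to0$ and $L\to\infty$. The probability of the conditioning event tends to $1$, and $N(x+\delta)=N(x)$ on it. This proves (a). The second statement of (b) now follows from \eqref{eq:uncond}.

For (c), put $\delta=\eta/(16n)$ and $\ell=\log(2nL/\eta)$. The probability that some particle is within $\delta$ of $x$ has integral at most $2n\delta$ over $x\in\R$. So each interval $[k\eta/2,(k+1)\eta/2]\subset[-3L,3L]$ contains a point where this probability is at most $1/4$. Choose one such point in each of these intervals.
By (b), with $4L$ in place of $L$, the variance of $N$ at each chosen point is at most $C\ell$. There are at most $12L/\eta$ chosen points. By \eqref{eq:bern}, with probability at least $1-e^{-u}$ we have $|N-\E N|\le C(\ell+u)$ at all of them.

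Consecutive chosen points are at most $\eta$ apart, so monotonicity of $N$ and $\E N$ gives (c) between the first and the last of them. At the first point, $N=0$ with probability at least $3/4$, and hence $\E N\le C\sqrt\ell$. Similarly $\E N\ge n-C\sqrt\ell$ at the last point. Monotonicity then gives (c) for the remaining $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bridges}]
By the Karlin-McGregor formula \cite{KM}, after rescaling the positions and the endpoints, the density at time $t$ is
\[
	P(\lambda)=\text{const}\cdot D_a(\lambda)D_b(\lambda)e^{-|\lambda|^2/2},\qquad\lambda_1<\dots<\lambda_n ,
\]
where $D_a=\Delta I_a$ and $D_b=\Delta I_b$ are the determinants of $U_a$ and $U_b$. By \eqref{eq:super} and \eqref{eq:sub},
\begin{equation}\label{eq:mixed}
	0\le\partial_j\partial_k\log P\le\frac2{(\lambda_j-\lambda_k)^2},\qquad j\ne k .
\end{equation}

Adding $s$ to all coordinates multiplies $D_a$ by $e^{s\sum a_j}$, and similarly for $D_b$. This has two consequences.
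First, the center of mass is Gaussian with variance $1/n$ and is independent of the differences $\lambda_j-\lambda_k$. So each $\lambda_j$ has a density bounded by $\sqrt{n/(2\pi)}$.
Second, the Hessian of $\log(D_aD_b)$ has zero row sums. By \eqref{eq:super} it is negative semidefinite. The Brascamp-Lieb inequality \cite{BL} says that a standard Gaussian density multiplied by a log-concave function has covariance at most the identity. Hence $\Var\lambda_j\le1$.

Fix $x$, and put $m_j=\E\lambda_j$, $h=2\sqrt n$, $R=2n^3$ and $\delta=n^{-3/2}/4$. By the pigeonhole principle there is $r\in[0,n(R+2h)]$ such that no $|m_j-x|$ lies in $(r,r+R+2h]$. Call $j$ \emph{near} if $|m_j-x|\le r$, and \emph{far} otherwise. Put $L=r+h\le8n^4$, and let $\cG$ be the event that
\[
	\delta\le|\lambda_j-x|\le L\ \text{ for all near }j,\qquad|\lambda_j-m_j|\le h\ \text{ for all far }j .
\]
The probability that $|\lambda_j-m_j|>h$ for some $j$ is at most $1/4$. So is the probability that $|\lambda_j-x|<\delta$ for some $j$. Hence $\Prob(\cG)\ge1/2$.

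On $\cG$, each far particle is on a fixed side of $[x-L,x+L]$, at distance at least $R$ from it. Thus $\cG$ is a product of a set of near configurations $y$ and a set of far configurations $z$, and on $\cG$ the variable $N(x)$ depends only on $y$. If no index is near, $N(x)$ is constant on $\cG$. Otherwise, integrate \eqref{eq:mixed} along the segments from $y$ to $y'$ and from $z$ to $z'$. There are at most $n^2/4$ pairs of a near and a far index, so
\[
	\Big|\log\frac{P(y,z)P(y',z')}{P(y,z')P(y',z)}\Big|\le\frac{n^2}4\cdot\frac{4h}R\le1 .
\]
Therefore, for any fixed $z'$, the density of $y$ given $\cG$ is at most $e$ times its density given $\cG$ and $z=z'$. The latter is proportional to
\[
	\Delta(y)I_a(y,z')\cdot\Delta(y)I_b(y,z')\cdot\prod_j\Big(e^{-y_j^2/2}\,\chi_{\{\delta\le|y_j-x|\le L\}}\prod_k(y_j-z'_k)^2\Big).
\]
Freezing variables preserves subpolynomial spaces, so \eqref{eq:condvar} applies to this ensemble. It follows that
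\[
	\Var(N(x)\mid\cG)\le19e\log_2(4L/\delta)\le C\log(2n).
\]
Theorem~\ref{thm:main}(a) and \eqref{eq:uncond} now give \eqref{eq:bridgevar}.

The function $\E N$ is continuous, so there are points $x_k$ with $\E N(x_k)=k$ for $k=1,\dots,n-1$. By monotonicity, $\sup_x|N(x)-\E N(x)|\le1+\max_k|N(x_k)-k|$. Then \eqref{eq:bern} and a union bound give \eqref{eq:bridgerig}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walls}]
Enumerate a countable dense subset of $(0,T)\setminus\{t\}$. Condition the bridges not to meet at any time, but impose $F_-\le B_j\le F_+$ only at the first $r$ times of the enumeration.
By the Karlin-McGregor formula and \Andreief's identity, the positions at time $t$ then have density proportional to $D(\lambda)\det[g_j(\lambda_k)]$. Here the $g_j$ are continuous, and $D$ is the determinant of a space of the form \eqref{eq:heat}. This space is subpolynomial by Proposition~\ref{prop:sub}, so (a) and \eqref{eq:condvar} hold.

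As $r\to\infty$, the conditioning events decrease to the event in the theorem. That event has positive probability, so the conditional laws converge in total variation. Both (a) and \eqref{eq:condvar} pass to the limit. The remaining assertions of Theorem~\ref{thm:main} were deduced from these two alone.
\end{proof}

\end{document}
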